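# A convex inviscid limit for optimal control of three-dimensional steady-state Navier-Stokes flows with subquadratic control cost and wall slip

Claude

*Autonomous unpublished manuscript*

**Abstract:** Velocity tracking by an unconstrained distributed control is studied for the three-dimensional steady-state Navier-Stokes system as the viscosity tends to zero. Neither small data nor a second-order condition is assumed. Let the control cost be strictly convex with growth of order $r\in(6/5,2)$, and let the wall obey Navier's slip law with a fixed friction coefficient. Then the optimal values converge to the maximum of a concave dual problem, and all globally optimal controls converge strongly to a single limit, which satisfies a global stability estimate. For a quadratic cost this remains true if the desired velocity is zero, but fails for general data. For no-slip walls, two-sided bounds are obtained. With either wall law, a quadratic cost and no background force, asymptotically vanishing controls remove one third of the squared tracking error, and this constant is sharp. The proofs rest on an $h$-principle for smooth steady flows in which the forces converge strongly.

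**Key Words:** Incompressible viscous fluids, flow control, inviscid limit, duality, relaxation, Reynolds stress, global stability.

**AMS Subject Classification.** 49J45, 49K40, 49N15, 35Q30, 76D55

## 0 Introduction

The convective term makes optimal control of steady viscous flows a nonconvex problem. For the velocity tracking problem with small forces, Roubíček and Tröltzsch (2003) proved Lipschitz stability of locally optimal controls under a second-order sufficient condition. They reached uniqueness and stability of *globally* optimal controls for small Reynolds numbers. There the adjoint velocity $w$ satisfies $|\nabla w|\le1/2$, and the increment formula of Málek and Roubíček (1999) shows that the problem is convex.

Later work dispenses with small data but is local. It concerns a nonsingular solution that is assumed to satisfy a second-order or growth condition, see Casas, Mateos and Raymond (2007) and Fuica and Jork (2026). Global minimizers of nonlinear tracking problems are in general neither unique nor stable, see Christof and Hafemeyer (2022).

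We ask what globally optimal controls do at the opposite end of the scale, when the viscosity $\nu$ tends to zero and the data are arbitrary. The answer is that convexity returns, provided the control cost grows more slowly than quadratically and the wall admits some slip. The bound on $\nabla w$, in its one-sided form
$$\mathbb I-\nabla w-(\nabla w)^\top\ge0,\tag{0.1}$$
turns from a hypothesis into the constraint of a concave maximization problem. This problem determines the limit of the optimal values and the strong limit of all optimal controls (Theorem 4.1). Wherever (0.1) degenerates, the flow is free to develop fine structure, whose Reynolds stress acts as the multiplier of the constraint.

The limit control satisfies a global stability estimate (Corollary 4.2). Suppose that the domain has no rotational symmetry and that the cost is quadratic on a sufficiently large ball. Then the estimate gives Lipschitz dependence on the background force, with constant one, and Hölder dependence on the desired velocity.

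Quadratic growth is the borderline. For the cost $\frac\gamma2|f|^2$, the limit theorem holds if the aim is to bring the fluid to rest, and it fails for some other data. Without a background force, the optimal value for this cost is asymptotically at most $\frac13\|u_{\rm d}\|_{L^2}^2$, whereas doing nothing costs $\frac12\|u_{\rm d}\|_{L^2}^2$. This holds for every $\gamma$, also for no-slip walls, and $\frac13$ is the best constant.

The lower bounds are elementary. Dual problems with a constraint like (0.1) were introduced for the Euler initial-value problem by Brenier (2018). Acharya, Stroffolini and Zarnescu (2024) studied the inviscid limit of such dual functionals.

The difficulty is to construct flows that attain the dual bound. Convex integration, see De Lellis and Székelyhidi (2012), produces many weak steady Euler flows; we refer to Choffrut and Székelyhidi (2014), Huang (2024), and Enciso, Peñafiel-Tomás and Peralta-Salas (2025). These flows are only bounded or Hölder continuous. Smoothing them leaves a force that is known to be small only in negative norms, whereas the controller pays for it in $L^r$. Theorem 3.6 provides smooth flows whose forces converge *strongly* and whose kinetic energy is sharp. To our knowledge it is new. Its proof borrows oscillating shear flows from convex integration, a rank-one decomposition from Nash (1954), and the idea of carrying a stress by bars from Michell (1904), cf. Bouchitté, Gangbo and Seppecher (2008).

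We do not treat pointwise control constraints or planar flows. We obtain no rates and claim no uniqueness for $\nu>0$. For smooth no-slip walls the limit is identified only if a dual maximizer vanishes on the wall.

Section 1 introduces the control problem and its dual. Sections 2 and 3 construct the flows, first around a fluid at rest and then around a moving one. The limit theorem is proved in Section 4, and Section 5 deals with the quadratic cost.

## 1 Problem formulation

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain with boundary $\Gamma$ and outer normal $n$. We write $\|\cdot\|_r$ for the $L^r$-norm, $(\cdot,\cdot)$ for the $L^2$-pairing, and $\mathrm Dv:=\frac12(\nabla v+(\nabla v)^\top)$. Matrices carry the operator norm.

For an open set $\omega$, let $\mathcal V(\omega)$ denote the smooth divergence-free vector fields with compact support in $\omega$. Let $\mathcal S(\omega)$ denote the smooth symmetric matrix fields with compact support in $\omega$. The closure of $\mathcal V(\Omega)$ in $L^2$ is $L^2_{\rm DIV}$.

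We consider
$$(\mathfrak P_\nu)\quad\left\{\begin{array}{ll}\text{Minimize}&J(u,f):=\displaystyle\int_\Omega\frac12|u-u_{\rm d}|^2+h(f)\,\mathrm dx\\[2mm]\text{subject to}&(u\cdot\nabla)u-\nu\Delta u+\nabla p=f+g,\quad\operatorname{div}u=0\quad\text{on }\Omega,\\&u\cdot n=0,\quad(2(\mathrm Du)n)_{\rm tan}+\alpha u=0\quad\text{on }\Gamma,\\&f\in L^r(\Omega;\mathbb R^3).\end{array}\right.$$
Here $f$ is the control, $g$ is a given background force, and $u_{\rm d}$ is the desired velocity. The friction coefficient $\alpha\in(0,\infty]$ is fixed, and $\alpha=\infty$ means $u|_\Gamma=0$. We assume
$$6/5<r\le2,\qquad u_{\rm d}\in L^2_{\rm DIV},\qquad g\in L^r(\Omega;\mathbb R^3),\tag{1.1}$$
$$h:\mathbb R^3\to[0,\infty)\text{ is strictly convex},\qquad c|s|^r-C\le h(s)\le C(1+|s|^r),\quad c>0.\tag{1.2}$$
A gradient part of $u_{\rm d}$ would only add a constant to $J$. By (1.2), the convex conjugate $h^*$ is of class $C^1$. Examples are $h(s)=\frac\gamma r|s|^r$ and the Huber-type costs
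$$h(s)=\tfrac\gamma2|s|^2\ \text{ for }|s|\le L,\qquad h(s)=\tfrac\gamma rL^{2-r}|s|^r+\gamma L^2\left(\tfrac12-\tfrac1r\right)\ \text{ for }|s|>L.\tag{1.3}$$

For $\alpha<\infty$ put
$$X_\alpha:=\{v\in W^{1,2}(\Omega;\mathbb R^3);\ \operatorname{div}v=0,\ v\cdot n=0\},\qquad\mathfrak a(u,v):=2(\mathrm Du,\mathrm Dv)+\alpha\int_\Gamma u\cdot v\,\mathrm dS.$$
For $\alpha=\infty$ we require $v|_\Gamma=0$ and omit the boundary integral. Korn's inequality makes $\mathfrak a$ coercive.

**Definition 1.1** *A pair $(u,f)\in X_\alpha\times L^r(\Omega;\mathbb R^3)$ is admissible if*
$$((u\cdot\nabla)u,v)+\nu\,\mathfrak a(u,v)=(f+g,v)\qquad\forall v\in X_\alpha.\tag{1.4}$$

We minimize over pairs, so the state need not be determined by the control. For every $\alpha$, each $u\in\mathcal V(\Omega)$ is admissible together with
$$f=(u\cdot\nabla)u+\nabla p-g-\nu\Delta u,\qquad p\in C^\infty(\overline\Omega)\text{ arbitrary}.\tag{1.5}$$

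Testing (1.4) by $u$ gives $\nu\,\mathfrak a(u,u)=(f+g,u)$. Hence optimal pairs $(u_\nu,f_\nu)$ exist by the direct method. Comparison with $(0,-g)$ bounds them in $L^2\times L^r$ independently of $\nu$. Interpolating $L^{r'}$ between $L^2$ and $L^6$, we get
$$\nu\|u_\nu\|_{W^{1,2}}^2\le C\|u_\nu\|_{W^{1,2}}^\vartheta,\qquad\vartheta=3/r-3/2<1.$$
Therefore
$$\nu\|u_\nu\|_{W^{1,2}}\to0\qquad\text{as }\nu\to0.\tag{1.6}$$

The dual problem is posed on the convex set
$$\mathcal W:=\{w\in W^{1,2}(\Omega;\mathbb R^3);\ \operatorname{div}w=0,\ w\cdot n=0,\ \mathbb I-2\mathrm Dw\ge0\text{ a.e.}\}.$$
The matrix $\mathbb I-2\mathrm Dw$ has trace $3$, so
$$0\le\mathbb I-2\mathrm Dw\le3\,\mathbb I\qquad\text{for }w\in\mathcal W.\tag{1.7}$$
By Korn's inequality in $L^q$ with $q>3$, we have $\mathcal W\subset C(\overline\Omega;\mathbb R^3)$. Put
$$\Theta(u,w):=\int_\Omega\frac12|u-u_{\rm d}|^2-u\cdot(\mathrm Dw)u\,\mathrm dx,$$
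$$\Lambda(w):=\inf_{u\in L^2_{\rm DIV}}\Theta(u,w)-(g,w)-\int_\Omega h^*(w)\,\mathrm dx.$$
The functional $\Lambda:\mathcal W\to[-\infty,\infty)$ is concave and depends on neither $\nu$ nor $\alpha$. The following identity takes the place of the increment formula of Málek and Roubíček (1999). In it, $w$ need not be an adjoint state.

**Lemma 1.2** *Let $\beta(s,w):=h(s)+h^*(w)-s\cdot w\ge0$. For admissible $(u,f)$ and $w\in\mathcal W\cap X_\alpha$,*
$$J(u,f)=\Theta(u,w)-(g,w)-\int_\Omega h^*(w)\,\mathrm dx+\int_\Omega\beta(f,w)\,\mathrm dx+\nu\,\mathfrak a(u,w).\tag{1.8}$$
*In particular, $\liminf_{\nu\to0}\min(\mathfrak P_\nu)\ge\Lambda(w)$.*

*Proof.* Test (1.4) by $w$, use $((u\cdot\nabla)u,w)=-\int_\Omega u\cdot(\mathrm Dw)u\,\mathrm dx$, and add the result to $J$. The last assertion follows from (1.6). ∎

## 2 Reynolds stresses in a fluid at rest

Forces will be measured modulo pressure gradients, by
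$$[F]_r:=\inf\{\|F-\nabla p\|_r;\ p\in C^\infty(\overline\Omega)\}.$$
Let $\omega\subset\Omega$ be open and $\Sigma\in\mathcal S(\omega)$. Define $E_\omega(\Sigma)\in[0,\infty]$ as the infimum of $\liminf\|U_k\|_2^2$ over all sequences with
$$U_k\in\mathcal V(\omega),\qquad U_k\rightharpoonup0\text{ in }L^2,\qquad[\operatorname{div}(U_k\otimes U_k-\Sigma)]_2\to0.$$
The weak topology is metrizable on bounded sets, so diagonal sequences can be extracted. Thus a finite infimum is attained, and
$$[\operatorname{div}(\Sigma_j-\Sigma)]_2\to0\quad\Longrightarrow\quad E_\omega(\Sigma)\le\liminf E_\omega(\Sigma_j).\tag{2.1}$$
Flows with disjoint supports do not interact. For disjoint open sets $\omega_i\subset\omega$ and $\Sigma_i\in\mathcal S(\omega_i)$, we therefore have
$$E_\omega\Big(\sum_i\Sigma_i\Big)\le\sum_iE_{\omega_i}(\Sigma_i).\tag{2.2}$$

The goal of this section is to bound $E_\omega$ in terms of
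$$\varrho(\Sigma):=\operatorname{tr}\Sigma-3\lambda_{\min}(\Sigma).$$
This function is nonnegative, convex and positively homogeneous.

**Proposition 2.1** *For every $\Sigma\in\mathcal S(\omega)$, we have $E_\omega(\Sigma)\le\int_\omega\varrho(\Sigma)\,\mathrm dx$.*

In convex integration one superposes waves. Here this is not allowed, since their interactions are not small in $L^2$. Instead, we cut the stress into pieces with disjoint supports. The first two lemmas hold for bounded open sets $\omega\subset\mathbb R^d$, $d=2,3$.

Call a compact set $K\subset\omega$ a *principal patch* of $\Sigma$ if $K\subset\{\theta=0\}$ for a smooth function $\theta$ whose gradient is a nonzero eigenvector of $\Sigma$ throughout a neighbourhood of $K$.

**Lemma 2.2** *Let $K$ be a finite union of principal patches of $\Sigma\in\mathcal S(\omega)$. There are smooth functions $\chi_j$ with values in $[0,1]$, vanishing near $K$ and tending to $1$ in measure, and functions $p_j\in C_c^\infty(\omega)$ with $|p_j|\le(1-\chi_j^2)|\Sigma|$, such that*
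$$\operatorname{div}(\chi_j^2\Sigma+p_j\mathbb I)\to\operatorname{div}\Sigma\qquad\text{in }L^2.$$

*Proof.* Consider one patch, and let $\sigma$ be the eigenvalue belonging to $\nabla\theta$. Choose cut-off functions $\zeta$ and $\eta$ with $\zeta=1$ near $K$ and $\eta=1$ near $0\in\mathbb R$. Put
$$\chi_j:=1-\zeta\,\eta(j\theta),\qquad p_j:=(1-\chi_j^2)\sigma.$$
Then $\Sigma-\chi_j^2\Sigma-p_j\mathbb I=(1-\chi_j^2)(\Sigma-\sigma\mathbb I)$. Because $(\Sigma-\sigma\mathbb I)\nabla\theta=0$, the divergence of this field is bounded uniformly in $j$. It is supported in a set of measure $O(1/j)$.

Every principal patch of $\Sigma$ is also one of $\chi_j^2\Sigma$. Hence we can treat the patches successively. ∎

**Lemma 2.3** *Let $\Sigma\in\mathcal S(\omega)$ and $\varepsilon>0$. There are $\Sigma'\in\mathcal S(\omega)$ and finitely many disjoint closed cubes $Q_i\subset\omega$ such that*
$$|\Sigma'-\Sigma|+|\operatorname{div}(\Sigma'-\Sigma)|\le\varepsilon,\qquad\Big|\omega\setminus\bigcup Q_i\Big|<\varepsilon,$$
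*and $\Sigma'=\phi_i\Sigma_i$ near $Q_i$. Here $\phi_i>0$ is smooth, $\Sigma_i$ is constant, and the edges of $Q_i$ are eigenvectors of $\Sigma_i$.*

*Proof.* For $i<j$, let $\mathcal A_{ij}\varphi$ be the symmetric field with entries $\partial_j^2\varphi$ at $(i,i)$, $\partial_i^2\varphi$ at $(j,j)$, and $-\partial_i\partial_j\varphi$ at $(i,j)$ and $(j,i)$, the others being zero. This is the classical Airy construction, and the field is divergence-free.

Every affine divergence-free symmetric field $A$ is a sum $\sum\mathcal A_{ij}\varphi_{ij}$ with cubic polynomials depending linearly on $A$. Indeed, match the off-diagonal entries first. What remains is diagonal, with $i$-th entry independent of $x_i$, and is matched by polynomials of one variable.

Fix $\kappa<1$. Cutting off the $\varphi_{ij}$ and rescaling, we obtain for every cube $Q$ a divergence-free field in $\mathcal S(\operatorname{int}Q)$. It equals $A$ near the concentric cube $\kappa Q$ and is bounded by $C_\kappa\sup_Q|A|$.

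Given $x_0\in\omega$, choose an invertible symmetric $\Sigma_0$ with $|\Sigma_0-\Sigma(x_0)|<\varepsilon/(4C_\kappa)$. Let $\phi$ be affine with $\phi(x_0)=1$ and $\Sigma_0\nabla\phi=\operatorname{div}\Sigma(x_0)$. Then the first-order Taylor polynomial $A$ of $\phi\Sigma_0-\Sigma$ at $x_0$ is divergence-free.

Let $Q$ be a small cube centred at $x_0$ and aligned with the eigenvectors of $\Sigma_0$. Add to $\Sigma$ the above cut-off of $A$ and an ordinary cut-off of the Taylor remainder. The latter has $C^1$-norm $O(\operatorname{diam}Q)$. The resulting field equals $\phi\Sigma_0$ near $\kappa Q$ and obeys the required bounds if $Q$ is small enough. Vitali's covering theorem, with $\kappa$ close to $1$, completes the proof. ∎

The faces of the cubes $Q_i$ are principal patches of $\Sigma'$. After cutting along them, the pieces inside the cubes have the following form.

**Lemma 2.4** *Proposition 2.1 holds for $\Sigma=a^2\Sigma_0$, where $a\in C_c^\infty(\omega)$ and $\Sigma_0$ is constant.*

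*Proof.* After subtracting $\lambda_{\min}(\Sigma_0)\mathbb I$ and rotating, we may assume $\Sigma_0=\operatorname{diag}(r_1,r_2,0)\ge0$. Let
$$b(t):=(\sqrt{2r_1}\cos t,\sqrt{2r_2}\sin t,0),$$
so that $b''=-b$ and $b\otimes b+b'\otimes b'=2\Sigma_0$. Evaluating $b$ and $b'$ at $\lambda x_3$, put
$$U:=ab+\lambda^{-1}\big((b'\cdot\nabla a)e_3-(\partial_3a)b'\big).$$
Then $U\in\mathcal V(\omega)$, and
$$(U\cdot\nabla)U=a(b\cdot\nabla a)b+a(b'\cdot\nabla a)b'+O(\lambda^{-1})=\operatorname{div}(a^2\Sigma_0)+O(\lambda^{-1}).$$
As $\lambda\to\infty$, we have $U\rightharpoonup0$ and $\|U\|_2^2\to(r_1+r_2)\int a^2\,\mathrm dx$. ∎

Curved principal directions require a different flow. We use planar cellular flows, corrected by weak shear layers along the cell boundaries.

**Lemma 2.5** *Let $\omega\subset\mathbb R^2$ be bounded and open, and let $T\in\mathcal S(\omega)$. There are $V_k\in\mathcal V(\omega)$ and $P_k\in C_c^\infty(\omega)$ such that, with an absolute constant $C$,*
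$$V_k\rightharpoonup0,\qquad\operatorname{div}(V_k\otimes V_k+P_k\mathbb I)\to\operatorname{div}T\text{ in }L^2,\qquad|V_k|^2+|P_k|\le C|T|+1/k.$$

*Proof.* Multiples of $\mathbb I$ can be put into $P_k$, so let $T$ be trace-free.

We first localize. Multiply $T$ by $\eta(|T|/\delta)^2$, where $\eta$ vanishes near $0$ and equals $1$ on $[1,\infty)$. This changes $\operatorname{div}T$ by at most $C|\nabla T|$ on $\{|T|\le\delta\}$. The change tends to zero in $L^2$ as $\delta\to0$, because $\nabla T=0$ a.e. on $\{T=0\}$.

Near a point where $T\ne0$, the eigenvalues $t_1>t_2$ are smooth, and there are coordinates $\theta=(\theta_1,\theta_2)$ with $T\nabla\theta_i=t_i\nabla\theta_i$. Cover the support of the truncated field by finitely many such coordinate rectangles. Cut along their sides by Lemma 2.2. It then suffices to treat $b^2T$, where $b$ is smooth and compactly supported in one rectangle.

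Put $\kappa_i:=|\nabla\theta_i|^2$ and $\kappa:=\kappa_1+\kappa_2$. Multiplying $\theta_2$ by a constant, we achieve $\kappa_2\ge2\kappa_1$ on the rectangle. Let
$$a:=2b\Big(\frac{t_1-t_2}{\kappa_2-\kappa_1}\Big)^{1/2},\qquad T_0:=-\frac{a^2}4\sum_i\nabla\theta_i\otimes\nabla\theta_i.$$
Then $b^2T-T_0$ is a multiple of $\mathbb I$, and $a^2\kappa\le Cb^2|T|$. So it suffices to treat $T_0$. With $c_i:=2\nabla a\cdot\nabla\theta_i+a\Delta\theta_i$, we have
$$\operatorname{div}T_0=av_0,\qquad v_0:=-\frac14\sum_ic_i\nabla\theta_i-\frac a8\nabla\kappa.\tag{2.3}$$

Let $\Psi(y):=\sin y_1\sin y_2$, and let $\langle\cdot\rangle$ denote the mean over $y\in(0,2\pi)^2$. The lines $\{\Psi=0\}$ divide the plane into square cells. Denoting by $\bar y$ the centre of the cell that contains $y$, put
$$Y(x,y):=\sum_i(y_i-\bar y_i)\,\nabla\theta_i/\kappa_i.$$
Let $B:\mathbb R\to[0,1]$ be smooth and even, zero near $0$, and equal to $1$ outside $(-\delta,\delta)$. Set
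$$Z(x,s):=B(s)\Big(\frac a2s^2\nabla\kappa+v(x)\Big),\qquad\Xi(x,y):=\partial_sZ(x,\Psi(y))\cdot Y(x,y),$$
where $v$ is determined by
$$\langle Z(x,\Psi)\rangle=-\frac14\sum_ic_i\nabla\theta_i.\tag{2.4}$$
Since $\langle\Psi^2\rangle=1/4$, we have $v\to v_0$ uniformly as $\delta\to0$. Both $\Xi$ and $Z(x,\Psi)\cdot Y$ are smooth, because $Z(x,\Psi)$ vanishes near the jumps of $Y$.

We claim that
$$(\kappa_1\partial_{y_1}^2+\kappa_2\partial_{y_2}^2+\kappa)\Psi_1=\Xi-\sum_ic_i\partial_{y_i}\Psi\tag{2.5}$$
has a smooth solution $\Psi_1(x,y)$ that is periodic in $y$ and vanishes for $x\notin\operatorname{supp}a$.

The right-hand side changes sign under $y\mapsto y+\pi e_i$, $i=1,2$. So it contains only Fourier modes with $m_1$ and $m_2$ both odd. On these modes the symbol $\kappa_1(1-m_1^2)+\kappa_2(1-m_2^2)$ vanishes only for $m_1^2=m_2^2=1$, and otherwise it is of size $|m|^2$. The corresponding kernel is spanned by $\Psi$, $\cos y_1\cos y_2$, $\partial_{y_1}\Psi$ and $\partial_{y_2}\Psi$.

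The right-hand side is odd under $y\mapsto-y$, hence orthogonal to the first two functions. For the other two, integration by parts and (2.4) give
$$\langle\Xi\,\partial_{y_i}\Psi\rangle=-\langle Z\rangle\cdot\nabla\theta_i/\kappa_i=c_i/4=\Big\langle\sum_lc_l\,\partial_{y_l}\Psi\,\partial_{y_i}\Psi\Big\rangle.$$
Thus (2.5) is solved by Fourier series.

From now on evaluate at $y=\lambda\theta(x)$, and put
$$\psi:=\lambda^{-1}a\Psi+\lambda^{-2}\Psi_1,\qquad V:=\nabla^\perp\psi,$$
$$P:=-\tfrac12|\nabla\psi|^2-\tfrac12\lambda^2\kappa\psi^2+\lambda^{-1}a\,Z(x,\Psi)\cdot Y.$$
Write $\mathcal D:=\sum_i\nabla\theta_i\,\partial_{y_i}$. By (2.5) and the orthogonality of $\nabla\theta_1$ and $\nabla\theta_2$,
$$\nabla\psi=a\mathcal D\Psi+O(\lambda^{-1}),\qquad\Delta\psi+\lambda^2\kappa\psi=\Xi+O(\lambda^{-1}),\qquad\mathcal D(Z\cdot Y)=\Xi\,\mathcal D\Psi+Z.$$
Using $(V\cdot\nabla)V=\frac12\nabla|\nabla\psi|^2-\Delta\psi\,\nabla\psi$, we find
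$$\begin{aligned}(V\cdot\nabla)V+\nabla P&=-\tfrac12a^2\Psi^2\nabla\kappa-a\,\Xi\,\mathcal D\Psi+a\,\mathcal D(Z\cdot Y)+O(\lambda^{-1})\\&=av-(1-B(\Psi))\big(av+\tfrac12a^2\Psi^2\nabla\kappa\big)+O(\lambda^{-1}).\end{aligned}$$
Let first $\lambda\to\infty$ and then $\delta\to0$. The right-hand side tends in $L^2$ to $av_0=\operatorname{div}T_0$. Finally, $|V|^2+|P|\le Ca^2\kappa+O(\lambda^{-1})$ and $V\rightharpoonup0$. ∎

*Proof of Proposition 2.1.* In Steps 1–3 we prove
$$E_\omega(\Sigma)\le C\|\Sigma\|_1\tag{2.6}$$
with an absolute constant, for increasingly general $\Sigma$.

*Step 1.* Let $\omega=\omega_0\times\omega_1\subset\mathbb R^2\times\mathbb R$ and $\Sigma=a(x_3)^2T(x_1,x_2)$. Here $a\in C_c^\infty(\omega_1)$, and the $2\times2$ field $T\in\mathcal S(\omega_0)$ is bordered by zeros.

Apply Lemma 2.3 to $T$ and cut along the sides of the squares $Q_i$ by Lemma 2.2. This replaces $T$ by
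$$T'=\sum_ia_i^2T_i+T_*+p\,\mathbb I_2,$$
where $T_i$ is constant, $a_i\in C_c^\infty(\operatorname{int}Q_i)$, $|a_i^2T_i|\le|T|+\varepsilon$, and $T_*\in\mathcal S(\omega_0\setminus\bigcup Q_i)$. The $L^2$-norms of $\operatorname{div}(T'-T)$, $T_*$ and $p$ are as small as we wish.

For any $P\in C_c^\infty(\omega_0)$,
$$[\operatorname{div}(a^2P\,\mathbb I_2)]_2\le\|(a^2)'P\|_2\le C_a\|P\|_{L^2(\omega_0)}.\tag{2.7}$$
So the term $p\,\mathbb I_2$ can be dropped. On $\operatorname{int}Q_i\times\omega_1$ we use Lemma 2.4. On the rest we use $U_k:=a(x_3)(V_k,0)$, with $V_k$ and $P_k$ given by Lemma 2.5 for $T_*$. By (2.7),
$$\limsup_k\,[\operatorname{div}(U_k\otimes U_k-a^2T_*)]_2\le C_a\|T_*\|_{L^2(\omega_0)}.$$
The total energy is at most $C\|\Sigma\|_1$ plus an arbitrarily small amount. A diagonal sequence gives (2.6).

*Step 2.* Let $e_3$ be an eigenvector of $\Sigma$ everywhere. Subtracting $\Sigma_{33}\mathbb I$, we obtain a $2\times2$ field $T(x_1,x_2,x_3)$ bordered by zeros. Its divergence involves no $x_3$-derivative. Replace $T$ by
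$$\sum_la_l(x_3)^2\,T(x_1,x_2,z_l),$$
where the $a_l$ are cut-off functions on disjoint short intervals containing $z_l$, and $\sum a_l^2\to1$ in measure. The fields and their divergences converge in $L^2$. Now (2.6) follows from Step 1, (2.2) and (2.1).

*Step 3.* Let $\Sigma$ be arbitrary. Fix three smooth $1$-periodic functions $\eta_{ij}=\eta_{ji}$, $i\ne j$, with mean $1$ and disjoint supports. Let $N_{ij}=N_{ji}$ be periodic with $N_{ij}'=\eta_{ij}-1$. Evaluating these functions at $\lambda(x_1+x_2+x_3)$, define
$$\Sigma'_{ij}:=\eta_{ij}\Sigma_{ij}\quad(i\ne j),\qquad\Sigma'_{ii}:=\Sigma_{ii}-\sum_{j\ne i}\Big(N_{ij}'\Sigma_{ij}+\lambda^{-1}N_{ij}(\partial_j-\partial_i)\Sigma_{ij}\Big).$$
Differentiation gives
$$(\operatorname{div}(\Sigma'-\Sigma))_i=-\lambda^{-1}\sum_{j\ne i}N_{ij}\,\partial_i(\partial_j-\partial_i)\Sigma_{ij}=O(\lambda^{-1}).$$
Moreover, $\|\Sigma'\|_1\le C\|\Sigma\|_1+O(\lambda^{-1})$.

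The three off-diagonal entries of $\Sigma'$ have disjoint compact supports. Take a fine cubic grid, and let $A_{ij}$ be the union of the closed grid cubes that meet $\operatorname{supp}\Sigma'_{ij}$. These three sets are disjoint and lie in $\omega$, and $\Sigma'$ is diagonal near their boundaries.

Cut along $\partial A_{13}\cup\partial A_{23}$ by Lemma 2.2. The pieces in $A_{13}$, in $A_{23}$ and in the remaining set have the constant eigenvectors $e_2$, $e_1$ and $e_3$, respectively. Step 2, (2.2) and (2.1) give (2.6).

*Step 4.* Apply Lemma 2.3 in three dimensions and cut along the faces of the cubes. Use Lemma 2.4 inside the cubes and (2.6) outside. This gives
$$E_\omega(\Sigma')\le\int_\omega\varrho(\Sigma')\,\mathrm dx+C\varepsilon\,(\|\Sigma\|_\infty+\varepsilon).$$
Let $\varepsilon\to0$ and use (2.1). ∎

## 3 Reynolds stresses in a moving fluid

Let $1<r\le2$, $u\in\mathcal V(\Omega)$ and $F\in L^r(\Omega;\mathbb R^3)$. Define $E_r(u,F)$ as the infimum of $\liminf\|u_k-u\|_2^2$ over all sequences with
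$$u_k\in\mathcal V(\Omega),\qquad u_k\rightharpoonup u\text{ in }L^2,\qquad[(u_k\cdot\nabla)u_k-F]_r\to0.$$
Clearly $E_r\le E_2$. As before, a finite infimum is attained, and
$$\|u_j-u\|_2+[F_j-F]_r\to0\quad\Longrightarrow\quad E_r(u,F)\le\liminf E_r(u_j,F_j).\tag{3.1}$$

We shall bring the fluid to rest on thin vanes and bars, move all the stress onto them, and apply Proposition 2.1 there. The energy needed by bars is
$$m(\Sigma):=\operatorname{tr}\Sigma^++2\operatorname{tr}\Sigma^-,$$
where $\Sigma^\pm\ge0$ are the positive and negative parts of $\Sigma$. The function $m$ is Lipschitz continuous, and $m=\varrho$ on matrices of rank one.

**Lemma 3.1** *Let $u\in\mathcal V(\Omega)$ vanish near a compact set $K$, and let finitely many straight lines and $\varepsilon>0$ be given. There is $u'\in\mathcal V(\Omega)$, vanishing near $K$ and near the lines, with*
$$\|u'-u\|_2+\|(u'\cdot\nabla)u'-(u\cdot\nabla)u\|_2<\varepsilon.$$

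*Proof.* By induction it suffices to treat one line, say the $x_3$-axis. Let $x':=(x_1,x_2,0)$. Poincaré's homotopy formula gives $u=\operatorname{curl}A$ with
$$A(x):=\int_0^1\operatorname{diag}(t,t,1)\big(u(tx_1,tx_2,x_3)\times x'\big)\,\mathrm dt,\qquad|A|\le C|x'|.$$
Take a logarithmic cut-off $\eta$ with $\eta=1$ for $|x'|\le\delta^2$, $\eta=0$ for $|x'|\ge\delta$, and
$$|\nabla^i\eta|\le C|x'|^{-i}/|\log\delta|,\qquad i=1,2.$$
Put $u':=u-\operatorname{curl}(\eta A)$. It vanishes near the axis. It differs from $u$ only within distance $\delta$ of $\operatorname{supp}u$, so for small $\delta$ it also vanishes near $K$. Moreover, $u'$ is bounded uniformly in $\delta$, and $\|u'-u\|_{W^{1,2}}^2\le C/|\log\delta|$. This implies the assertion. ∎

**Lemma 3.2** *Let $u\in\mathcal V(\Omega)$ and $\Sigma\in\mathcal S(\Omega)$, and let $u$ and $\operatorname{div}\Sigma$ have disjoint supports. Then*
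$$E_2\big(u,\operatorname{div}(u\otimes u+\Sigma)\big)\le\int_\Omega m(\Sigma)\,\mathrm dx.$$

*Proof.* Fix $\varepsilon>0$. There are a finite set of nonzero vectors $\xi\in\mathbb Z^3$ and functions $a_\xi\in C_c^\infty(\Omega)$ with
$$\Sigma=\sum_\xi a_\xi\,\xi\otimes\xi,\qquad\sum_\xi\int_\Omega\varrho(a_\xi\,\xi\otimes\xi)\,\mathrm dx\le\int_\Omega m(\Sigma)\,\mathrm dx+\varepsilon.$$
To obtain them, approximate the eigenvectors of $\Sigma(x_0)$ by rational directions. Near $x_0$, expand the small remainder in a fixed basis of six matrices $\xi\otimes\xi$. Then use a partition of unity.

We now replace $\Sigma$ by a finite truss. Let $\mu_\xi$ be the uniform probability measure on the segment $[0,\delta\xi]$. Let $\mu$ be the convolution of all the $\mu_\xi$, and let $\mu^\xi$ be the same convolution with $\mu_\xi$ omitted. Let $\mathsf C$ be the measure that puts mass $\delta^3$ at each point of $\delta\mathbb Z^3$. Define
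$$T:=\sum_\xi\mu_\xi*\big((\mu^\xi*a_\xi)\,\mathsf C\big)\,\xi\otimes\xi.$$
For small $\delta$, this measure is supported on finitely many segments in $\Omega$. Convolution with $\xi\cdot\nabla\mu_\xi$ is a difference quotient with step $\delta\xi$, and so commutes with multiplication by $\mathsf C$. Hence
$$\operatorname{div}T=F\,\mathsf C,\qquad F:=\mu*\operatorname{div}\Sigma.\tag{3.2}$$
For small $\delta$, the supports of $F$ and $u$ are disjoint. All derivatives of $F$ are bounded uniformly in $\delta$, and $F\to\operatorname{div}\Sigma$ uniformly.

Next we spread out the point forces in (3.2). Let $N$ be the $\delta\mathbb Z^3$-periodic solution of $\Delta^2N=\mathsf C-1$ with mean zero. At the lattice points it has singularities of type $|x|$. By scaling, $\nabla^iN=O(\delta^{4-i})$ in $L^2(\Omega)$ for $i\le2$, and in $L^1(\Omega)$ for $i=3$. Put
$$v:=F\Delta N-2(\nabla N\cdot\nabla)F,\qquad S:=2\mathrm Dv-(\operatorname{div}v)\mathbb I.$$
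Then $\operatorname{supp}S\subset\operatorname{supp}F$ and $\|S\|_1=O(\delta)$. The third derivatives of $N$ cancel in $\Delta v$, so that
$$\operatorname{div}S=\Delta v=F(\mathsf C-1)+O(\delta^2),$$
with the remainder measured in $L^2$. Thus $\operatorname{div}(T-S)\to\operatorname{div}\Sigma$ in $L^2$ as $\delta\to0$.

Fix a small $\delta$. Lemma 3.1 gives $u'$ vanishing near $\operatorname{supp}T\cup\operatorname{supp}F$. Let $\Sigma'$ be a mollification of $T-S$, so fine that it is supported in $\omega:=\Omega\setminus\operatorname{supp}u'$. By subadditivity of $\varrho$,
$$\int\varrho(\Sigma')\,\mathrm dx\le\sum_\xi\int\varrho\big((\mu^\xi*a_\xi)\,\xi\otimes\xi\big)\,\mathrm d\mathsf C+C\|S\|_1\le\int m(\Sigma)\,\mathrm dx+2\varepsilon$$
if $\delta$ was small enough, because the middle integrals are Riemann sums.

Add to $u'$ the flows that Proposition 2.1 provides in $\omega$. We get
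$$E_2\big(u',\operatorname{div}(u'\otimes u'+\Sigma')\big)\le\int m(\Sigma)\,\mathrm dx+2\varepsilon.$$
Now use (3.1). ∎

The next lemma allows for small forces on the moving fluid.

**Lemma 3.3** *Let $B$ be a ball with $\overline B\subset\Omega$. Every $G\in C_c^\infty(\Omega;\mathbb R^3)$ can be written as $G=\operatorname{div}S+G_0$, with $S\in\mathcal S(\Omega)$, $G_0\in C_c^\infty(B;\mathbb R^3)$ and*
$$\|S\|_r+\|G_0\|_r\le C(\Omega,B,r)\|G\|_r.$$

*Proof.* We use Bogovskiĭ's theorem, see Galdi (1994), Sect. III.3. It states that each $\phi\in C_c^\infty(\Omega)$ with mean zero is the divergence of some $v\in C_c^\infty(\Omega;\mathbb R^3)$ with $\|v\|_{W^{1,r}}\le C\|\phi\|_r$.

Fix $\varphi\in C_c^\infty(B)$ with integral $1$. Applying the theorem twice, we get, with summation over repeated indices,
$$G_i=\partial_j\partial_lv_{ijl}+c_i\varphi+c_{ij}\partial_j\varphi,\qquad\|v\|_{W^{1,r}}+|c|\le C\|G\|_r.$$
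We may assume $v_{ijl}=v_{ilj}$. Then $S_{ij}:=\partial_l(v_{ijl}+v_{jil}-v_{lij})$ is symmetric, and $\partial_jS_{ij}=\partial_j\partial_lv_{ijl}$. ∎

Forces perpendicular to the flow can be passed on to vanes at rest.

**Lemma 3.4** *Let $u\in\mathcal V(\Omega)$ and $\varepsilon>0$. There are $u'\in\mathcal V(\Omega)$ with $\operatorname{supp}u'\subset\operatorname{supp}u$, and $p\in C_c^\infty(\Omega)$, such that*
$$\|u'-u\|_2+\|(u'\cdot\nabla)u'-(u\cdot\nabla)u\|_2+\|p\|_\infty+\|\operatorname{curl}u\times u-\nabla p\|_{L^2(\operatorname{supp}u')}<\varepsilon.$$

*Proof.* Near a point $x_0$ with $u(x_0)\ne0$, there are Clebsch variables, that is, $u=\nabla\theta_1\times\nabla\theta_2$. The field $G:=\operatorname{curl}u\times u$ is perpendicular to $u$. After a rotation of $(\theta_1,\theta_2)$, the vector $G(x_0)$ is therefore a multiple of $\nabla\theta_1(x_0)$.

By Vitali's theorem, $G$ can be approximated in $L^2$ by a finite sum of fields $\zeta\nabla\theta_1$. Here the smooth functions $\zeta$ are compactly supported in disjoint small balls in $\{u\ne0\}$, each ball having its own Clebsch variables.

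We work in one such ball. Take a cut-off $\tilde\zeta$ in the ball with $\tilde\zeta=1$ near $\operatorname{supp}\zeta$. Fix $N_0\in C_c^\infty(-1,1)$ with $N_0(t)=t$ for $|t|\le1/2$. For $\tau<1/2$, let $N$ be $1$-periodic with $N(t)=\tau N_0(t/\tau)$ for $|t|\le1/2$. Put
$$\begin{aligned}u'&:=\nabla\big(\theta_1-\lambda^{-1}\tilde\zeta N(\lambda\theta_1)\big)\times\nabla\theta_2\\&=\big(1-\tilde\zeta N'(\lambda\theta_1)\big)u-\lambda^{-1}N(\lambda\theta_1)\,\nabla\tilde\zeta\times\nabla\theta_2.\end{aligned}$$
We have $u'\cdot\nabla(\lambda\theta_1)=O(\tau)$ and $N''=O(1/\tau)$. Hence $u'$ and $(u'\cdot\nabla)u'$ are bounded uniformly in $\tau$ and $\lambda\ge1$. Moreover, $u'=u$ outside a closed set of measure $O(\tau)$. Fix $\tau$ so small that the first two terms of the assertion are small.

The field $u'$ vanishes near every point of $\operatorname{supp}\zeta$ at which $\operatorname{dist}(\lambda\theta_1,\mathbb Z)<\tau/2$. Choose a smooth $1$-periodic function $s$ with $s'(t)=1$ for $\operatorname{dist}(t,\mathbb Z)\ge\tau/2$, and put $p:=\lambda^{-1}\zeta\,s(\lambda\theta_1)$. Then $p=O(\lambda^{-1})$, and $\nabla p=\zeta\nabla\theta_1+O(\lambda^{-1})$ on $\operatorname{supp}u'$. Take $\lambda$ large and repeat the construction in each ball. ∎

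In the following proposition, $H$ plays the role of Bernoulli's function.

**Proposition 3.5** *Let $u\in\mathcal V(\Omega)$, $M\in\mathcal S(\Omega)$ and $H\in C_c^\infty(\Omega)$. Suppose there are $u_j\in\mathcal V(\Omega)$, supported in a fixed compact subset of $\Omega$, and $H_j\in C_c^\infty(\Omega)$ with*
$$\|u_j-u\|_2+\|H_j-H\|_1+\|\operatorname{div}M-\nabla H_j\|_{L^r(\operatorname{supp}u_j)}\to0.\tag{3.3}$$
*Then*
$$E_r(u,\operatorname{div}M)\le\int_\Omega m\Big(M-u\otimes u+\big(\tfrac12|u|^2-H\big)\mathbb I\Big)\,\mathrm dx.$$

*Proof.* Apply Lemma 3.4 to $u_j$ with $\varepsilon=1/j$, obtaining $u_j'$ and $p_j$. Put
$$\Sigma_j:=M-u_j\otimes u_j+\big(\tfrac12|u_j|^2-H_j+p_j\big)\mathbb I.$$
Then
$$\operatorname{div}\Sigma_j=(\operatorname{div}M-\nabla H_j)-(\operatorname{curl}u_j\times u_j-\nabla p_j),$$
whose norm in $L^r(\operatorname{supp}u_j')$ tends to zero. Choose cut-off functions $\zeta_j$, equal to $1$ near $\operatorname{supp}u_j'$, such that $G_j:=\zeta_j\operatorname{div}\Sigma_j\to0$ in $L^r(\Omega)$.

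Apply Lemma 3.3 to $G_j$, with a fixed ball $B$ disjoint from all the supports. We obtain $S_j$ with $\|S_j\|_1+\|\operatorname{div}S_j\|_r\to0$ such that $u_j'$ and $\operatorname{div}(\Sigma_j-S_j)$ have disjoint supports. So Lemma 3.2 applies to $u_j'$ and $\Sigma_j-S_j$.

Finally, $u_j'\to u$ in $L^2$, and
$$[\operatorname{div}(u_j'\otimes u_j'+\Sigma_j-S_j-M)]_r\to0.$$
Also, $\Sigma_j-S_j$ converges in $L^1$ to the argument of $m$ in the assertion. It remains to use (3.1). ∎

We arrive at the $h$-principle announced in the introduction.

**Theorem 3.6** *Let $u\in\mathcal V(\Omega)$.*

*(i) Let $R\in\mathcal S(\Omega)$ with $R\ge0$. Assume $1<r<2$, or $r=2$ and $u=0$. Then there are $u_k\in\mathcal V(\Omega)$ and $p_k\in C^\infty(\overline\Omega)$ such that $u_k\rightharpoonup u$ in $L^2$,*
$$(u_k\cdot\nabla)u_k+\nabla p_k\to\operatorname{div}(u\otimes u+R)\text{ in }L^r,\qquad\limsup\|u_k-u\|_2^2\le\int_\Omega\operatorname{tr}R\,\mathrm dx.$$

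*(ii) There are $u_k\in\mathcal V(\Omega)$ and $p_k\in C^\infty(\overline\Omega)$ such that $u_k\rightharpoonup u$ in $L^2$,*
$$(u_k\cdot\nabla)u_k+\nabla p_k\to0\text{ in }L^2,\qquad\limsup\|u_k\|_2^2\le3\|u\|_2^2.$$

*Proof.* For (ii), use Proposition 3.5 with $r=2$, $M=0$, $H_j=H=0$ and $u_j=u$. Since $m(\frac12|u|^2\mathbb I-u\otimes u)=2|u|^2$, we get $\limsup\|u_k-u\|_2^2\le2\|u\|_2^2$, as required.

For $u=0$, assertion (i) follows from Proposition 2.1, because $\varrho(R)\le\operatorname{tr}R$.

Now let $r<2$. Take $M:=u\otimes u+R$ and $H:=\frac12|u|^2$. As $m(R)=\operatorname{tr}R$, it suffices to verify (3.3). We shall collect the force $F:=\operatorname{div}M-\nabla H$ in thin layers and let the fluid cross these layers through narrow nozzles. Below, $C$ does not depend on the parameters $\tau,\sigma,\ell,\lambda$.

For small $\tau>0$, choose a smooth $1$-periodic function $s$ with $|s'|\le C/\tau$ and $s'(t)=1$ for $\operatorname{dist}(t,\mathbb Z)\ge\tau$. Put
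$$H':=H+\ell^{-1}\sum_is(\ell x_i)F_i.$$
Then
$$\operatorname{div}M-\nabla H'=\sum_i(1-s'(\ell x_i))F_ie_i-\ell^{-1}\sum_is(\ell x_i)\nabla F_i.\tag{3.4}$$
Fix $\ell\ge1$ so large that the last term and $H'-H$ are bounded by $\tau$. The first sum is bounded by $C/\tau$ and vanishes outside a compact set $K\subset\Omega$ with $|K|\le C\tau$. Take a cut-off $\zeta$ with $\zeta=1$ near $K$ and $|\operatorname{supp}\zeta|\le C\tau$.

Let $\eta$ be smooth and $1$-periodic with mean $1$, such that $0\le\eta\le C/\sigma$ and $\eta$ is supported within distance $\sigma$ of $\mathbb Z$. Let $N$ be periodic with $N'=\eta-1$. Define
$$\Phi_i(x):=x_i+\lambda^{-1}\zeta(x)N(\lambda x_i),\qquad u':=(\operatorname{cof}\nabla\Phi)^\top(u\circ\Phi).$$
By Piola's identity, $u'$ is divergence-free; invertibility of $\Phi$ is not needed. It equals $u$ outside $\operatorname{supp}\zeta$, and its support approaches that of $u$ as $\lambda\to\infty$.

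Up to terms that vanish as $\lambda\to\infty$, the matrix $\nabla\Phi$ is diagonal with entries $1-\zeta+\zeta\eta(\lambda x_i)$. Therefore
$$\limsup_{\lambda\to\infty}\|u'-u\|_2^2\le C\tau\sigma^{-2}.$$
Near $K$ we have exactly $u_1'=\eta(\lambda x_2)\eta(\lambda x_3)\,u_1\circ\Phi$, and similarly for the other components. Hence $\limsup_{\lambda\to\infty}|K\cap\operatorname{supp}u'|\le C\tau\sigma^2$. By (3.4),
$$\limsup_{\lambda\to\infty}\|\operatorname{div}M-\nabla H'\|_{L^r(\operatorname{supp}u')}^r\le C\tau^{1-r}\sigma^2+C\tau^r.$$
Choose $\sigma^2=\tau^{r/2}$. Both bounds are then $O(\tau^{1-r/2})$, which tends to zero with $\tau$ because $r<2$. This proves (3.3). ∎

**Remark 3.7** Assertion (i) is false for $r=2$ and general $u$. Indeed, $((u_k\cdot\nabla)u_k+\nabla p_k,u_k)=0$, and strong convergence of the forces in $L^2$ would imply $(\operatorname{div}R,u)=0$.

## 4 Global analysis of $(\mathfrak P_\nu)$ for large Reynolds numbers

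We can now prove the main result.

**Theorem 4.1** *Let (1.1)–(1.2) hold, and assume $r<2$ or $u_{\rm d}=0$. Then $\Lambda$ attains its maximum on $\mathcal W$, and the continuous function*
$$\bar f:=\nabla h^*(\bar w)$$
*is the same for all maximizers $\bar w$.*

*(i) Let $\alpha<\infty$. For any choice of globally optimal pairs $(u_\nu,f_\nu)$, as $\nu\to0$,*
$$\min(\mathfrak P_\nu)\to\max_{\mathcal W}\Lambda,\qquad f_\nu\to\bar f\quad\text{strongly in }L^r(\Omega;\mathbb R^3).\tag{4.1}$$
*Moreover, $(\mathbb I-2\mathrm D\bar w)^{1/2}u_\nu$ converges strongly in $L^2$.*

*(ii) Let $\alpha=\infty$. Then*
$$\sup_{w\in\mathcal W,\ w|_\Gamma=0}\Lambda(w)\le\liminf_{\nu\to0}\min(\mathfrak P_\nu)\le\limsup_{\nu\to0}\min(\mathfrak P_\nu)\le\max_{\mathcal W}\Lambda.$$
*If some maximizer $\bar w$ vanishes on $\Gamma$, the conclusions of (i) hold with this $\bar w$.*

*Proof.* For $z\in L^r(\Omega;\mathbb R^3)$, let $\mathsf v(z)$ be the infimum of
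$$J(u,f)+\frac12\int_\Omega\operatorname{tr}R\,\mathrm dx$$
over all $u\in\mathcal V(\Omega)$, $0\le R\in\mathcal S(\Omega)$, $p\in C^\infty(\overline\Omega)$ and $f\in L^r$ with
$$\operatorname{div}(u\otimes u+R)+\nabla p=f+g+z.\tag{4.2}$$

We first show that, for every $\alpha$,
$$\limsup_{\nu\to0}\min(\mathfrak P_\nu)\le\mathsf v(0).\tag{4.3}$$
Let $(u,R,p,f)$ satisfy (4.2) with $z=0$. If $u_{\rm d}=0$, we can replace $(u,R)$ by $(0,u\otimes u+R)$ without changing the cost. So Theorem 3.6(i) applies under either of our assumptions. It gives $u_k$ and $p_k$ with
$$f_k:=(u_k\cdot\nabla)u_k+\nabla(p_k+p)-g\to f\quad\text{in }L^r.$$
Weak convergence implies $\|u_k-u_{\rm d}\|_2^2=\|u-u_{\rm d}\|_2^2+\|u_k-u\|_2^2+o(1)$. By (1.2), it follows that
$$\limsup J(u_k,f_k)\le J(u,f)+\frac12\int_\Omega\operatorname{tr}R\,\mathrm dx.$$
By (1.5), the pair $(u_k,f_k-\nu\Delta u_k)$ is admissible. Letting first $\nu\to0$ and then $k\to\infty$, we obtain (4.3).

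Next we dualize. In terms of $M:=u\otimes u+R$, the constraint (4.2) is linear, the condition $M\ge u\otimes u$ is convex, and the cost is
$$\frac12\int_\Omega\operatorname{tr}M\,\mathrm dx-(u,u_{\rm d})+\frac12\|u_{\rm d}\|_2^2+\int_\Omega h(f)\,\mathrm dx.$$
Hence $\mathsf v$ is convex. Furthermore, $0\le\mathsf v(z)\le J(0,-g-z)$, so $\mathsf v$ is locally bounded. It therefore has a subgradient $-\bar w\in L^{r'}$ at $0$, see Ekeland and Temam (1976), Chapt. I. This means that
$$J(u,f)+\frac12\int_\Omega\operatorname{tr}R\,\mathrm dx+\big(\bar w,\operatorname{div}(u\otimes u+R)+\nabla p-f-g\big)\ge\mathsf v(0)\tag{4.4}$$
for all $u,R,p,f$ in the above classes, with no constraint linking them.

Varying $p$ gives $\operatorname{div}\bar w=0$ and $\bar w\cdot n=0$ in the weak sense. Varying $R$ gives $\mathbb I-2\mathrm D\bar w\ge0$ in the sense of distributions. The trace of this matrix is $3$, so $\mathrm D\bar w$ is bounded. Korn's inequality yields $\bar w\in\mathcal W$.

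Put $R=0$ and $p=0$ in (4.4) and minimize over $u$ and $f$. This gives $\Lambda(\bar w)\ge\mathsf v(0)$. For $\alpha<\infty$, Lemma 1.2 and (4.3) now show that every $w\in\mathcal W$ satisfies
$$\Lambda(w)\le\liminf_{\nu\to0}\min(\mathfrak P_\nu)\le\limsup_{\nu\to0}\min(\mathfrak P_\nu)\le\mathsf v(0)\le\Lambda(\bar w).$$
Thus $\bar w$ is a maximizer, and the optimal values converge. Neither $\Lambda$ nor $\mathsf v$ depends on $\alpha$, so the inequalities in (ii) follow as well.

Finally, let $\bar w$ be any maximizer that belongs to $X_\alpha$. Then $\min(\mathfrak P_\nu)\to\Lambda(\bar w)$, and (1.8) with (1.6) gives
$$\Big(\Theta(u_\nu,\bar w)-\inf_u\Theta(u,\bar w)\Big)+\int_\Omega\beta(f_\nu,\bar w)\,\mathrm dx\to0.$$
Both terms are nonnegative.

The function $\beta(s,\bar w(x))$ is continuous on $\mathbb R^3\times\overline\Omega$. It vanishes only at $s=\nabla h^*(\bar w(x))$ and grows like $|s|^r$. Hence, for every $\varepsilon>0$,
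$$|s-\nabla h^*(\bar w(x))|^r\le\varepsilon+C_\varepsilon\,\beta(s,\bar w(x)).$$
Therefore $f_\nu\to\nabla h^*(\bar w)$ in $L^r$. Applied with $\alpha<\infty$, this also shows that the limit does not depend on the maximizer.

The family $u_\nu$ is minimizing for $\Theta(\cdot,\bar w)$, whose quadratic part is $\frac12\|(\mathbb I-2\mathrm D\bar w)^{1/2}u\|_2^2$. By the parallelogram identity, $(\mathbb I-2\mathrm D\bar w)^{1/2}u_\nu$ is a Cauchy family in $L^2$. ∎

In case (i), the diameter of the set of globally optimal controls thus tends to zero. The optimal velocities can fail to converge only in the kernel directions of $\mathbb I-2\mathrm D\bar w$.

We turn to stability. If no nonzero rigid motion is tangent to $\Gamma$, then (1.7) and Korn's inequality give
$$K_\Omega:=\sup_{w\in\mathcal W}\|w\|_\infty<\infty.$$

**Corollary 4.2** *Let $(u_{{\rm d},i},g_i)$, $i=1,2$, satisfy the assumptions of Theorem 4.1 with the same $h$. Let $\bar w_i$ and $\bar f_i$ be the associated maximizers and limit controls. Then*
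$$(\bar f_1-\bar f_2+g_1-g_2,\ \bar w_1-\bar w_2)\le C\|u_{{\rm d},1}-u_{{\rm d},2}\|_2,\tag{4.5}$$
*where $C$ is bounded on bounded sets of data.*

*Suppose in addition that $K_\Omega<\infty$ and that $h(s)=\frac\gamma2|s|^2$ for $|s|\le K_\Omega/\gamma$, as for (1.3) with large $L$. Then $\bar f_i=\bar w_i/\gamma$ and*
$$\|\bar f_1-\bar f_2\|_2\le\|g_1-g_2\|_2+(C/\gamma)^{1/2}\|u_{{\rm d},1}-u_{{\rm d},2}\|_2^{1/2}.\tag{4.6}$$

*Proof.* We may take $\alpha=1$. Let $J_i$ and $\Lambda_i$ belong to the $i$-th data, and let $(u_\nu^i,f_\nu^i)$ be the corresponding optimal pairs. Apply (1.8) to $(u_\nu^2,f_\nu^2)$ with the target $u_{{\rm d},1}$, the force $g_2$ and $w=\bar w_1$. By (1.6) and (4.1),
$$J_1(u_\nu^2,f_\nu^2)\ge\Lambda_1(\bar w_1)+(g_1-g_2,\bar w_1)+\int_\Omega\beta(\bar f_2,\bar w_1)\,\mathrm dx+o(1).$$
Add the same inequality with the indices exchanged. The left-hand sides sum to
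$$\Lambda_1(\bar w_1)+\Lambda_2(\bar w_2)+(u_\nu^1-u_\nu^2,\ u_{{\rm d},1}-u_{{\rm d},2})+o(1).$$
On the right-hand side,
$$\beta(\bar f_2,\bar w_1)+\beta(\bar f_1,\bar w_2)=(\bar f_1-\bar f_2)\cdot(\bar w_1-\bar w_2).$$
This gives (4.5) with $C=\limsup\|u_\nu^1-u_\nu^2\|_2$, which is bounded by comparison with the pairs $(0,-g_i)$.

Under the additional assumption, $\nabla h^*(w)=w/\gamma$ for $|w|\le K_\Omega$. Then (4.5) is a quadratic inequality for $\|\bar f_1-\bar f_2\|_2$, which implies (4.6). ∎

**Remark 4.3** For smooth no-slip walls, we do not know whether the upper bound in Theorem 4.1(ii) is always the limit. What must be decided is whether optimal flows can retain a finite wall friction as $\nu\to0$, a question akin to that of Kato (1984).

For rough walls the question disappears, in the spirit of Casado-Díaz, Fernández-Cara and Simon (2003). Suppose there is $c>0$ such that $\operatorname{ess\,sup}_{\Gamma'}|n\cdot\xi|\ge c|\xi|$ for all $\xi\in\mathbb R^3$ and all nonempty relatively open $\Gamma'\subset\Gamma$. Then every $w\in\mathcal W$, being continuous and tangential, vanishes on $\Gamma$. Hence (4.1) holds for $\alpha=\infty$ too.

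## 5 The quadratic cost functional

From now on, $r=2$ and $h(s)=\frac\gamma2|s|^2$ with $\gamma>0$. For the problem of bringing a forced fluid to rest, the limit control is given by a projection formula.

**Corollary 5.1** *Let $u_{\rm d}=0$, $g\in L^2(\Omega;\mathbb R^3)$ and $\alpha<\infty$. As $\nu\to0$, all globally optimal controls converge strongly in $L^2$ to*
$$\bar f=\gamma^{-1}\operatorname{Proj}_{\mathcal W}(-\gamma g),$$
*where the projection is taken in $L^2$. In particular, $g\mapsto\bar f$ is Lipschitz continuous in $L^2$ with constant one.*

*Proof.* Here $\Lambda(w)=-(g,w)-\|w\|_2^2/(2\gamma)$ on $\mathcal W$. Apply Theorem 4.1. ∎

The next result covers arbitrary targets and includes no-slip walls.

**Theorem 5.2** *Let $g=0$, $u_{\rm d}\in L^2_{\rm DIV}$ and $\alpha\in(0,\infty]$. There are admissible pairs $(\tilde u_\nu,\tilde f_\nu)$ with*
$$\|\tilde f_\nu\|_2\to0,\qquad\limsup_{\nu\to0}\min(\mathfrak P_\nu)\le\limsup_{\nu\to0}J(\tilde u_\nu,\tilde f_\nu)\le\tfrac13\|u_{\rm d}\|_2^2.$$
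*For no choice of $\Omega$, $\alpha$ and $\gamma$ does the bound on $\limsup\min(\mathfrak P_\nu)$ hold for all $u_{\rm d}$ with a constant smaller than $\frac13$.*

*Proof.* For $u\in\mathcal V(\Omega)$, the flows of Theorem 3.6(ii) satisfy
$$\limsup\tfrac12\|u_k-u_{\rm d}\|_2^2\le\tfrac32\|u\|_2^2-(u,u_{\rm d})+\tfrac12\|u_{\rm d}\|_2^2.\tag{5.1}$$
The right-hand side tends to $\frac13\|u_{\rm d}\|_2^2$ as $u\to u_{\rm d}/3$ in $L^2$. The pairs are obtained from (1.5) by letting $k\to\infty$ and $u\to u_{\rm d}/3$ slowly enough as $\nu\to0$.

For sharpness, assume $0\in\Omega$ and let $0<\varepsilon<1$. Put $A:=\operatorname{diag}(3-2\varepsilon,\varepsilon,\varepsilon)$ and $B:=\frac12(\mathbb I-A)$, which is trace-free. Let $\eta$ be a logarithmic cut-off as in Lemma 3.1, with $|x|$ in place of $|x'|$, and set
$$w:=\tfrac13\operatorname{curl}\big(\eta\,(Bx)\times x\big).$$
Then
$$\mathbb I-2\mathrm Dw=(1-\eta)\mathbb I+\eta A+O(1/|\log\delta|).$$
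So for small $\delta$ we have $w\in\mathcal W\cap\mathcal V(\Omega)$, and $\mathbb I-2\mathrm Dw=A$ on the ball $\{|x|<\delta^2\}$.

Take a smooth $a\not\equiv0$ with compact support in this ball, and let
$$u_{\rm d}:=t\operatorname{curl}\big(\lambda^{-1}a\sin(\lambda x_2)e_3\big)=t\big(a\cos(\lambda x_2)e_1+O(\lambda^{-1})\big).$$
Lemma 1.2 and pointwise minimization in $\Theta$ give
$$\liminf_{\nu\to0}\min(\mathfrak P_\nu)\ge\frac12\|u_{\rm d}\|_2^2-\frac12(u_{\rm d},A^{-1}u_{\rm d})-\frac{\|w\|_2^2}{2\gamma}.$$
Divide by $\|u_{\rm d}\|_2^2$ and let $t,\lambda\to\infty$. The right-hand side tends to $\frac12-\frac1{2(3-2\varepsilon)}$, which is arbitrarily close to $\frac13$. ∎

In view of (5.1), the constant $3$ in Theorem 3.6(ii) is optimal as well. We finally show that the alternative "$r<2$ or $u_{\rm d}=0$" cannot be dropped from Theorem 4.1.

**Proposition 5.3** *For every $\gamma>0$ there are $g,u_{\rm d}\in\mathcal V(\Omega)$ such that, for all $\alpha\in(0,\infty]$,*
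$$\inf_{\nu>0}\min(\mathfrak P_\nu)>\sup_{\mathcal W}\Lambda.$$

*Proof.* Let $0\ne v\in\mathcal V(\Omega)$, and put $g:=t\Delta v$ and $u_{\rm d}:=-\sqrt\gamma\,g$. Every admissible pair satisfies $(f+g,u)=\nu\,\mathfrak a(u,u)\ge0$. Hence
$$J(u,f)\ge\tfrac12\|u_{\rm d}\|_2^2+\tfrac12\|u-\sqrt\gamma f\|_2^2\ge\tfrac12\|u_{\rm d}\|_2^2.$$

On the other hand, (1.7) gives, for every $w\in\mathcal W$,
$$\Theta(u_{\rm d}/3,w)\le\tfrac13\|u_{\rm d}\|_2^2,\qquad-(g,w)=2t\,(\mathrm Dv,\mathrm Dw)\le C_vt.$$
Thus $\sup_{\mathcal W}\Lambda\le\frac13\|u_{\rm d}\|_2^2+C_vt$. Since $\|u_{\rm d}\|_2^2=\gamma t^2\|\Delta v\|_2^2$, the assertion follows for large $t$. ∎

## References

ACHARYA, A., STROFFOLINI, B. and ZARNESCU, A. (2024) Variational dual solutions for incompressible fluids. Preprint arXiv:2409.04911.

BOUCHITTÉ, G., GANGBO, W. and SEPPECHER, P. (2008) Michell trusses and lines of principal action. *Math. Models Methods Appl. Sci.* **18**, 1571–1603.

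BRENIER, Y. (2018) The initial value problem for the Euler equations of incompressible fluids viewed as a concave maximization problem. *Comm. Math. Phys.* **364**, 579–605.

CASADO-DÍAZ, J., FERNÁNDEZ-CARA, E. and SIMON, J. (2003) Why viscous fluids adhere to rugose walls: a mathematical explanation. *J. Differential Equations* **189**, 526–537.

CASAS, E., MATEOS, M. and RAYMOND, J.-P. (2007) Error estimates for the numerical approximation of a distributed control problem for the steady-state Navier-Stokes equations. *SIAM J. Control Optim.* **46**, 952–982.

CHOFFRUT, A. and SZÉKELYHIDI, L., JR. (2014) Weak solutions to the stationary incompressible Euler equations. *SIAM J. Math. Anal.* **46**, 4060–4074.

CHRISTOF, C. and HAFEMEYER, D. (2022) On the nonuniqueness and instability of solutions of tracking-type optimal control problems. *Math. Control Relat. Fields* **12**, 421–431.

DE LELLIS, C. and SZÉKELYHIDI, L., JR. (2012) The $h$-principle and the equations of fluid dynamics. *Bull. Amer. Math. Soc.* **49**, 347–375.

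EKELAND, I. and TEMAM, R. (1976) *Convex Analysis and Variational Problems.* North-Holland, Amsterdam.

ENCISO, A., PEÑAFIEL-TOMÁS, J. and PERALTA-SALAS, D. (2025) Steady 3d Euler flows via a topology-preserving convex integration scheme. Preprint arXiv:2501.13632.

FUICA, F. and JORK, N. (2026) Error estimates for an unregularized optimal control problem for the stationary Navier-Stokes equations. Preprint arXiv:2605.01633.

GALDI, G.P. (1994) *An Introduction to the Mathematical Theory of the Navier-Stokes Equations*, Vol. I. Springer, New York.

HUANG, A. (2024) Weak solutions to the steady incompressible Euler equations with source terms. Preprint arXiv:2405.08390.

KATO, T. (1984) Remarks on zero viscosity limit for nonstationary Navier-Stokes flows with boundary. In: *Seminar on Nonlinear Partial Differential Equations* (S.S. Chern, ed.), Springer, New York, 85–98.

MÁLEK, J. and ROUBÍČEK, T. (1999) Optimization of steady flows for incompressible viscous fluids. In: *Applied Nonlinear Analysis* (A. Sequeira, H. Beirão da Veiga and J.H. Videman, eds.), Plenum Press, New York, 355–372.

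MICHELL, A.G.M. (1904) The limits of economy of material in frame-structures. *Phil. Mag.* **8**, 589–597.

NASH, J. (1954) $C^1$ isometric imbeddings. *Ann. of Math.* **60**, 383–396.

ROUBÍČEK, T. and TRÖLTZSCH, F. (2003) Lipschitz stability of optimal controls for the steady-state Navier-Stokes equations. *Control and Cybernetics* **32**, 683–705.
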